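# Taylor Expansions of Q-functions from One Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Tang, Valko and Munos (2020), which expands the Q-function of a target policy around that of a behavior policy. The proof reads one Bellman equation twice. Substituting into it shows that the series telescopes, and taking absolute values in it gives the convergence radius. It uses no resolvent identity, Neumann series or fixed-point iteration. We also show that the policy improvement bound is one coordinate of this theorem, that the radius is sharp, and that the same equation gives a second, often much larger, region of convergence.

## 1. Introduction

Many reinforcement learning (RL) algorithms evaluate a target policy $\pi$ with data from a behavior policy $\mu$. Trust-region methods keep the two policies close (Kakade and Langford, 2002; Schulman et al., 2015), while off-policy methods correct for their difference (Harutyunyan et al., 2016). Tang et al. (2020) related the two approaches by expanding $Q^\pi$ in powers of $\pi-\mu$. Their main theorem gives the exact remainder at every order, together with a radius of convergence.

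A scalar example shows our approach. Suppose that two numbers satisfy $q=(1-m)q'$, and we want to express $q'$ through $q$. One could invert $1-m$ and expand the inverse. It is enough, however, to note that $m^kq=m^kq'-m^{k+1}q'$. The sum over $k\le K$ collapses to $q'-m^{K+1}q'$ for every $m$, and it converges to $q'$ when $|m|<1$. For Q-functions, both the relation $q=(1-m)q'$ and the bound on $m$ can be read from the equation that defines $m$.

Section 2 states the theorem and compares our proof with earlier ones. Section 3 deduces the policy improvement bound. Section 4 treats the convergence radius and off-policy evaluation. The complete proof of the main theorem is Appendix A, which depends on no other result here.

## 2. Taylor expansion as a telescoping sum

We work with a Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$, transition probabilities $p(y|x,a)$, reward vector $R$ and discount $\gamma\in[0,1)$. Vectors are indexed by state-action pairs, and $\|f\|\triangleq\max_{x,a}|f(x,a)|$.

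A policy $\pi$ has transition matrix $P^\pi(x,a,y,b)\triangleq p(y|x,a)\pi(b|y)$. Its Q-function, the expected discounted return, satisfies the Bellman equation
$$Q^\pi=R+\gamma P^\pi Q^\pi .$$

### 2.1. Expansion of Q-functions

For two policies $\pi$ and $\mu$, set
$$M\triangleq\gamma(I-\gamma P^\mu)^{-1}(P^\pi-P^\mu),\qquad U_k\triangleq M^kQ^\mu\quad(k\ge0),$$
$$\varepsilon\triangleq\max_x\sum_a|\pi(a|x)-\mu(a|x)|,\qquad \rho\triangleq\frac{\gamma\varepsilon}{1-\gamma}.$$

The following is Theorem 1 of Tang et al. (2020), with the size of the remainder made explicit.

**Theorem 1** (proved in Appendix A). *Every pair of policies satisfies, for each $K\ge1$,*
$$Q^\pi-Q^\mu=\sum_{k=1}^KU_k+M^{K+1}Q^\pi, \tag{1}$$
$$\|M^{K+1}Q^\pi\|\le\rho^{K+1}\|Q^\pi\|. \tag{2}$$
*In particular, if $\rho<1$, that is, if $\varepsilon<(1-\gamma)/\gamma$, then $\sum_{k\ge1}U_k$ converges to $Q^\pi-Q^\mu$.*

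The proof uses $M$ only through the following restatement of $g=Mf$:
$$g=\gamma P^\mu g+\gamma(P^\pi-P^\mu)f. \tag{3}$$
This is the Bellman equation of $\mu$ for the reward $\gamma(P^\pi-P^\mu)f$. The pair $f=Q^\pi$, $g=Q^\pi-Q^\mu$ solves it, which makes the series telescope. Every solution satisfies $\|g\|\le\gamma\|g\|+\gamma\varepsilon\|f\|$, which bounds the remainder.

### 2.2. Connections to prior proofs

**The resolvent proof.** Tang et al. (2020, Appendix B) begin with a matrix identity that links $(I-\gamma P^\pi)^{-1}$ to $(I-\gamma P^\mu)^{-1}$. They apply it to $R$ and substitute the result into itself $K$ times. Convergence rests on an estimate of the operator norm of $M$, which they state without derivation. Its usual justification combines the Neumann series of $(I-\gamma P^\mu)^{-1}$, a row-sum bound for $P^\pi-P^\mu$, and submultiplicativity.

**The fixed-point proof.** Lemma 1 of Harutyunyan et al. (2016), taken at $\lambda=1$, gives another route. So does the operator splitting of Rakhsha et al. (2022). One introduces an affine operator, checks that it fixes $Q^\pi$, computes its error recursion, and applies the same operator norm estimate. To reach Theorem 1, one must also identify its iterates with the partial sums.

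**What is simpler here.** We need no identity between inverses, no auxiliary operator and no bound on an inverse matrix. One substitution in Eq. 3 replaces the first two, and one triangle inequality in Eq. 3 replaces the third. That inequality also proves that $M$ is well defined.

The earlier proofs are already short, so the saving is modest, and the individual steps are classical. Subtracting two Bellman equations and absorbing $\gamma\|g\|$ into the left side is the standard proof of the simulation lemma of Kearns and Singh (2002); see Jiang (2018) and Lobel and Parr (2024, Appendix A). Treating the correction as a reward appears in both Harutyunyan et al. and Rakhsha et al. Our point is that this zeroth-order argument, written for a general $f$, already proves the theorem at every order.

## 3. Policy improvement as one coordinate of the expansion

Fix an initial state $x_0$. Let $\pi_0(x,a)\triangleq\pi(a|x)\mathbf 1\{x=x_0\}$, and define $\mu_0$ in the same way. The RL objective is $J(\pi)=\pi_0^{\mathsf T}Q^\pi$. Tang et al. define its $k$-th order term by
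$$L_k\triangleq\mu_0^{\mathsf T}U_k+(\pi_0-\mu_0)^{\mathsf T}U_{k-1},\qquad k\ge1 .$$

This expression mixes two orders, and they analyze it separately by bounding each $L_k$ and summing the tail. The familiar device of an artificial start state removes this second analysis. If we place a state just before $x_0$, then $\gamma L_k$ is the value of $U_k$ at that state.

**Theorem 2** (proved in Appendix B). *Let $\gamma>0$ and $R_{\max}\triangleq\|R\|$. Every pair of policies satisfies, for each $K\ge1$,*
$$\Big|J(\pi)-J(\mu)-\sum_{k=1}^KL_k\Big|\le\frac{\rho^{K+1}R_{\max}}{\gamma(1-\gamma)}. \tag{4}$$

**Connections to prior work on monotonic improvement.** Theorem 2 of Tang et al. assumes $\rho<1$, and its gap $G_K$ is the right side of Eq. 4 divided by $1-\rho$. Since that right side increases with $\varepsilon$, their bound follows throughout the trust region. The improved constant in Eq. 4 is due to Gan et al. (2024, Corollary 3.3), who derive it from a recursion on visitation distributions. We contribute only the shorter derivation.

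## 4. Convergence radius and off-policy evaluation

### 4.1. The radius is sharp

The scalar example of Section 1 occurs in an MDP. Let $\mathcal X=\mathcal A=\{-1,+1\}$. Action $a$ in state $x$ leads to state $xa$ and earns $R(x,a)=xa$. Let $\mu$ always play $+1$, and let $\pi$ play $-1$ with probability $\varepsilon/2$, where $\varepsilon\in[0,2]$.

Then $P^\mu R=R$ and $P^\pi R=(1-\varepsilon)R$. Hence $MR=-\rho R$, and
$$Q^\mu=\frac{R}{1-\gamma},\qquad Q^\pi=\frac{Q^\mu}{1+\rho},\qquad U_k=(-\rho)^kQ^\mu .$$

Thus Eq. 2 is an equality for every $K$, and the series diverges whenever $\rho\ge1$. For $\gamma\ge1/3$, the radius $(1-\gamma)/\gamma$ therefore cannot be enlarged, even to include the boundary. For $\gamma<1/3$, it already covers all pairs of policies.

### 4.2. A second convergence region

The example uses a deterministic $\mu$. When $\mu$ has full support, the two terms on the right of Eq. 3 can partly cancel. This cancellation is lost when the two factors of $M$ are bounded separately. Applying Eq. 3 to an eigenvector retains it.

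**Theorem 3** (proved in Appendix C). *Suppose that $\mu(a|x)>0$ for all $x,a$, and let*
$$\chi^2\triangleq\max_x\sum_a\frac{(\pi(a|x)-\mu(a|x))^2}{\mu(a|x)} .$$
*The spectral radius of $M$ is at most $\gamma\chi/\sqrt{1-\gamma^2}$. In particular, if $\chi<\sqrt{1-\gamma^2}/\gamma$, then $M^K\to0$ and $\sum_{k\ge1}U_k=Q^\pi-Q^\mu$.*

For instance, if $\mu$ is uniform on two actions, then $\chi=\varepsilon$. At $\gamma=0.99$, the admissible radius grows from about $0.010$ to about $0.142$. Theorem 3 does not replace Theorem 1, because rare actions can make $\chi$ large while $\varepsilon$ is small.

**Consequence for $Q(\lambda)$.** At $\lambda=1$, the operator of Harutyunyan et al. (2016) is
$$\mathcal RQ\triangleq Q+(I-\gamma P^\mu)^{-1}(R+\gamma P^\pi Q-Q).$$
Multiplying by $I-\gamma P^\mu$ shows that $\mathcal RQ=Q^\mu+MQ$, as Tang et al. observe in proving their Theorem 4. Together with $Q^\pi=Q^\mu+MQ^\pi$ from Appendix A, this gives
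$$\mathcal R^KQ-Q^\pi=M^K(Q-Q^\pi).$$
So the iterates converge to $Q^\pi$ from every initial $Q$ in the region of Theorem 3 as well.

## 5. Discussion and conclusion

Series expansions of perturbed Markov chains predate their use in policy optimization. Cao (1998) and Heidergott et al. (2007) develop them for stationary quantities. In numerical linear algebra, $M$ is the iteration matrix of a splitting, whose convergence is classically decided by its spectral radius (Varga, 2000).

Rakhsha et al. (2022) apply splittings to approximate models, and their norm-based analysis also uses a $\chi^2$ divergence, between transition kernels. Our condition in Theorem 3 reads $\gamma^2(1+\chi^2)<1$, the familiar condition under which discounted products of importance ratios have geometrically decaying second moments. We do not know of an earlier statement of it for this expansion.

In summary, Eq. 3 suffices for all three theorems. Applied to $Q^\pi$ and bounded entrywise, it gives the expansion and its sharp radius. Read at an added state, it gives the improvement bound. Applied to an eigenvector, it gives the second convergence region.

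## A. Proof of Theorem 1

*Proof.* The difference of the two Bellman equations, $Q^\pi-Q^\mu=\gamma P^\pi Q^\pi-\gamma P^\mu Q^\mu$, is Eq. 3 with $f=Q^\pi$ and $g=Q^\pi-Q^\mu$. Hence $MQ^\pi=Q^\pi-Q^\mu$, and so
$$U_k=M^kQ^\pi-M^{k+1}Q^\pi .$$
Summing over $1\le k\le K$ gives Eq. 1.

Entry by entry, Eq. 3 reads
$$g(x,a)=\gamma\sum_yp(y|x,a)\sum_b\Big[\mu(b|y)\,g(y,b)+\big(\pi(b|y)-\mu(b|y)\big)f(y,b)\Big]. \tag{5}$$
Thus $\|g\|\le\gamma\|g\|+\gamma\varepsilon\|f\|$, that is, $\|Mf\|\le\rho\|f\|$ for all $f$. This gives Eq. 2, whose right side tends to zero when $\rho<1$. ∎

The inverse in the definition of $M$ exists by the same inequality. If $(I-\gamma P^\mu)g=0$, then Eq. 5 holds with $f=0$, so $\|g\|\le\gamma\|g\|$ and $g=0$.

## B. Proof of Theorem 2

*Proof.* Add a state $s$ that no transition enters. Every action at $s$ earns zero reward and leads to $x_0$, and the two policies agree at $s$. This leaves $\varepsilon$ and $R_{\max}$ unchanged. It also leaves $Q^\pi$, $Q^\mu$ and each $U_k$ unchanged on the original pairs, whose defining equations do not involve $s$.

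For any action $a$, the Bellman equations give
$$Q^\pi(s,a)=\gamma J(\pi),\qquad Q^\mu(s,a)=\gamma J(\mu).$$
Eq. 5 with $f=U_{k-1}$ and $g=U_k$ gives $U_k(s,a)=\gamma L_k$. Now apply Theorem 1 to the enlarged MDP at the coordinate $(s,a)$, use $\|Q^\pi\|\le R_{\max}/(1-\gamma)$, and divide by $\gamma$. ∎

## C. Proof of Theorem 3

*Proof.* By linearity, Eq. 5 also holds for complex $f$ and $g=Mf$. Let $Mf=zf$ with $z\in\mathbb C$ and $\|f\|=1$. Put $w(y,b)\triangleq\pi(b|y)/\mu(b|y)-1$. At a pair where $|f(x,a)|=1$, Eq. 5 with $g=zf$ yields
$$|z|\le\gamma\max_y\sum_b\mu(b|y)\,|z+w(y,b)| .$$

Under $\mu(\cdot|y)$, the real function $w(y,\cdot)$ has mean zero and second moment at most $\chi^2$. By the Cauchy–Schwarz inequality,
$$|z|^2\le\gamma^2\max_y\sum_b\mu(b|y)\,|z+w(y,b)|^2\le\gamma^2\big(|z|^2+\chi^2\big).$$

Rearranging gives $|z|\le\gamma\chi/\sqrt{1-\gamma^2}$. The powers of a matrix with spectral radius below one tend to zero. So if this bound is below one, the remainder in Eq. 1 vanishes as $K\to\infty$. ∎
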